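# A note on the strong uniform consistency of the Parzen–Rosenblatt type estimator for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Parzen–Rosenblatt type estimator of a density that is continuous on the circle is strongly uniformly consistent, for an integrable kernel of bounded variation with positive integral and a bandwidth such that $h\to0$ and $nh/\log n\to\infty$. The proof compares the estimator with a histogram, and its only probabilistic estimate is a binomial tail bound, which we derive. The result contains the uniform consistency theorem of Tenreiro (2024) and, for these kernels, confirms the conjecture made in that paper.

KEYWORDS: circular data; kernel density estimation; histogram; strong uniform consistency.

AMS 2020 SUBJECT CLASSIFICATIONS: 62H11, 62G07

## 1 Introduction

Let $X_1,X_2,\ldots\in[0,2\pi[$ be independent angles with a common density $f$, which we identify with its $2\pi$-periodic extension. Let $K$ be a kernel, by which we mean a bounded integrable function $K:\mathbb R\to\mathbb R$ with positive integral. For $h>0$, write $K_h$ for the $2\pi$-periodic function that equals $K(\theta/h)/h$ on $[-\pi,\pi[$. Tenreiro (2022, 2023) introduced the Parzen–Rosenblatt (PR) type estimator

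$$\hat f_n(\theta)=\frac{d_h(K)}{n}\sum_{i=1}^nK_h(\theta-X_i),\qquad d_h(K)^{-1}=\int_{-\pi/h}^{\pi/h}K(u)\,du, \tag{1}$$

where the bandwidth $h=h_n>0$ tends to zero. Since $d_h(K)^{-1}\to\int_{\mathbb R}K(u)du>0$, the constants $d_h(K)$ are well defined, positive and bounded for large $n$.

The main result of Tenreiro (2024, Theorem 3) states that $\hat f_n\to f$ uniformly with probability one when $K$ has bounded variation, $f$ is continuous, $h\to0$ and

$$\sum_{n=1}^\infty\exp(-\gamma nh^2)<\infty,\quad\text{for all }\gamma>0. \tag{2}$$

Here and below, continuity refers to the periodic function $f$, so it includes $f(2\pi^-)=f(0)$. This reading is forced: for the triangular kernel and $h<\pi$ the estimator is continuous and periodic, and so is any uniform limit. Tenreiro conjectured that, for suitable kernels, (2) can be weakened to

$$\frac{nh}{\log n}\to\infty. \tag{3}$$

The shortest earlier proof known to us under (2) is Tenreiro's, which adapts that of Nadaraya (1965) for linear data (see Wied and Weißbach, 2012, for a survey of the linear case). It treats the bias by a periodic version of Bochner's lemma. It then bounds the random part by a multiple of $h^{-1}\|F_n-F\|_\infty$, where $F_n$ and $F$ are the empirical and true distribution functions, through a Lebesgue–Stieltjes integration by parts. The remaining probabilistic work is done by the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956), in the form due to Massart (1990).

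Condition (3) is classical for linear data (Bertrand-Retali, 1978, Silverman, 1978, and Devroye and Wagner, 1980) and for the standard kernel estimator on the sphere (Bai, Rao, and Zhao, 1988). Devroye and Wagner approximate the kernel by step functions and use a deviation inequality that is uniform over rectangles, a method carried to manifolds by Wu and Wu (2020). Einmahl and Mason (2005) obtain rates, uniformly in the bandwidth, from entropy bounds and Talagrand's inequality.

The purpose of this note is to prove the circular theorem without Stieltjes integration and without any inequality for empirical processes. We observe that $\hat f_n$ is close to a smoothed histogram whose cells are much shorter than $h$, so that only finitely many binomial counts need to be controlled. The argument works under (3) at no extra cost.

The ingredients are old. Passing to counts in cells finer than the bandwidth is a step in the $L_1$ consistency proof of Devroye (1983), and it underlies binned kernel estimators (Scott and Sheather, 1985). Our bound on the resulting error is a weighted form of the usual estimate for Riemann sums of functions of bounded variation (Pólya and Szegő, 1972, Part II). We claim no priority for the idea of discretising, which may also occur in the work of Bertrand-Retali (1978), whose text we could not consult. Our contribution is to reduce the circular theorem to a single elementary inequality.

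Section 2 proves this inequality, Section 3 deduces the consistency theorem, and Section 4 concludes.

## 2 Comparison with a histogram

For an integer $m\ge1$, put $b=2\pi/m$ and $I_j=[(j-1)b,jb[$ for $j=1,\ldots,m$. Let $N_j$ be the number of indices $i\le n$ with $X_i\in I_j$. The histogram $H_n$ is the $2\pi$-periodic function equal to $N_j/(nb)$ on $I_j$.

We write $\|\cdot\|_\infty$ for the supremum norm, $\|K\|_1=\int_{\mathbb R}|K(u)|du$, $V_K$ for the total variation of $K$ on $\mathbb R$, and

$$\omega(\delta)=\sup_{|x-y|\le\delta}|f(x)-f(y)|.$$

If $f$ is continuous then, by periodicity, $\omega$ is bounded and $\omega(\delta)\to0$ as $\delta\to0$.

The following inequality involves no probability.

**Lemma 1.** *Let $K$ be a kernel of bounded variation, let $f$ be continuous, and let $h>0$ be such that $d_h(K)$ is defined and positive. For every $m\ge1$ and all $X_1,\ldots,X_n\in[0,2\pi[$,*

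$$\frac{\|\hat f_n-f\|_\infty}{d_h(K)}\le 2V_K\frac bh\|H_n\|_\infty+\|K\|_1\|H_n-f\|_\infty+\int_{\mathbb R}|K(u)|\,\omega(h|u|)\,du. \tag{4}$$

**Proof:** Fix $\theta$ and put $g(y)=K_h(\theta-y)$. Let $\bar g_j=b^{-1}\int_{I_j}g(y)dy$ and $v_j=\sup_{x,y\in I_j}|g(x)-g(y)|$ be the mean and the oscillation of $g$ on $I_j$.

The sum of the $v_j$ is at most the variation of $g$ on $[0,2\pi]$, which by periodicity equals that of $K_h$ on $[-\pi,\pi]$. In any partition of $[-\pi,\pi]$, the last increment of $K_h$ contributes at most $V_K/h$, and so do all the others together. Hence $\sum_jv_j\le2V_K/h$.

Since $|g(X_i)-\bar g_j|\le v_j$ when $X_i\in I_j$, and $N_j/n\le b\|H_n\|_\infty$, we get

$$\bigg|\frac{\hat f_n(\theta)}{d_h(K)}-\int_0^{2\pi}g(y)H_n(y)\,dy\bigg|=\bigg|\frac1n\sum_{j=1}^m\sum_{i:X_i\in I_j}\big(g(X_i)-\bar g_j\big)\bigg|\le\sum_{j=1}^m\frac{N_j}{n}v_j\le2V_K\frac bh\|H_n\|_\infty.$$

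On the other hand, periodicity and the substitution $y=\theta-hu$ give

$$\int_0^{2\pi}g(y)H_n(y)\,dy-\frac{f(\theta)}{d_h(K)}=\int_{-\pi/h}^{\pi/h}K(u)\big(H_n(\theta-hu)-f(\theta)\big)du,$$

where $|H_n(\theta-hu)-f(\theta)|\le\|H_n-f\|_\infty+\omega(h|u|)$. The triangle inequality now yields (4). ■

## 3 Global consistency

The right-hand side of (4) depends on the sample only through the histogram. The uniform consistency of histograms is well known. We prove it here, by the exponential moment method of Chernoff (1952), to keep the argument complete.

**Lemma 2.** *Let $f$ be continuous. If $m=m_n$ is a nonrandom sequence such that $b\to0$ and $nb/\log n\to\infty$, then $\|H_n-f\|_\infty\xrightarrow{a.s.}0$.*

**Proof:** Put $M=\|f\|_\infty$. The count $N_j$ is binomial with parameters $n$ and $p_j=\int_{I_j}f(y)dy\le Mb$. As $|p_j/b-f|\le\omega(b)$ on $I_j$, it suffices to show that $\max_j|N_j-np_j|/(nb)\xrightarrow{a.s.}0$.

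For $|t|\le1$, the inequalities $1+x\le e^x$ and $e^t-1-t\le t^2$ give

$$\mathrm Ee^{t(N_j-np_j)}=e^{-tnp_j}\big(1+p_j(e^t-1)\big)^n\le e^{np_j(e^t-1-t)}\le e^{Mnbt^2}.$$

For $0<\epsilon\le2M$, Markov's inequality with $t=\pm\epsilon/(2M)$, summed over the cells, shows that

$$P\Big(\max_j|N_j-np_j|\ge\epsilon nb\Big)\le2m\exp\Big(-\frac{\epsilon^2nb}{4M}\Big).$$

For large $n$ we have $m\le n$ and $\epsilon^2nb/(4M)\ge3\log n$, so this probability is at most $2n^{-2}$. The Borel–Cantelli lemma completes the proof. ■

It remains to choose the cell length between $(\log n)/n$ and $h$. Up to a constant, we take their geometric mean.

**Theorem 1.** *Let $K$ be a kernel of bounded variation on $\mathbb R$ and let $f$ be continuous on the circle. If $h\to0$ and $nh/\log n\to\infty$, then*

$$\sup_{\theta\in[0,2\pi[}\big|\hat f_n(\theta)-f(\theta)\big|\xrightarrow{a.s.}0.$$

*In particular, this holds if $h\to0$ and (2) is satisfied.*

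**Proof:** Put $r=nh/\log n$ and $m=\lceil\sqrt r/h\rceil$. Then

$$\frac bh\sim\frac{2\pi}{\sqrt r}\to0\qquad\text{and}\qquad\frac{nb}{\log n}\sim2\pi\sqrt r\to\infty.$$

By Lemma 2, with probability one $\|H_n-f\|_\infty\to0$, and hence $\|H_n\|_\infty$ stays bounded. The first two terms on the right of (4) therefore tend to zero almost surely. The third tends to zero by dominated convergence. As $d_h(K)$ is bounded for large $n$, the first assertion follows.

Under (2) the terms of the series tend to zero, so $nh^2\to\infty$. Thus $nh\ge\sqrt n$ for large $n$, which implies (3). ■

Tenreiro (2024) also obtains weak uniform consistency when $nh^2\to\infty$ and, from the law of the iterated logarithm, strong uniform consistency when $nh^2/\log\log n\to\infty$. Both conditions imply (3), so Theorem 1 gives almost sure convergence in both cases.

The theorem also covers bandwidths such as $h=n^{-\alpha}$ with $1/2\le\alpha<1$. These are out of reach of the bound $h^{-1}\|F_n-F\|_\infty$: by the central limit theorem at a median of $F$, that bound does not tend to zero in probability unless $nh^2\to\infty$. The histogram does better because it uses the fact that the count in a short cell has a small variance.

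Finally, the event of probability one used in the proof depends only on the sequence $(m_n)$. Fix a nonrandom sequence $a_n\to0$ with $na_n/\log n\to\infty$, and define $m_n$ with $a_n$ in place of $h$. Since $b/h\le b/a_n$ whenever $h\ge a_n$, the same proof shows that, for continuous $f$, uniform convergence holds on this one event for all kernels of bounded variation and all sequences $h_n\to0$ with $h_n\ge a_n$ for large $n$. This includes data-based bandwidths that meet these two requirements almost surely. For linear data, a result of this kind is Corollary 1 of Einmahl and Mason (2005).

## 4 Conclusion

For continuous circular densities and kernels of bounded variation, inequality (4) transfers strong uniform consistency from the histogram to the PR-type estimator. A finite sum of oscillations replaces integration by parts against a signed measure, and a binomial tail bound replaces the Dvoretzky–Kiefer–Wolfowitz inequality. The resulting proof is self-contained and requires of the bandwidth only that $h\to0$ and $nh/\log n\to\infty$.
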